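# Distributed Zeroth-Order Methods with Guarantees for Stochastic MPECs with Merely Monotone Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic mathematical programs with equilibrium constraints (MPECs) over networks when the lower-level variational inequality is merely monotone. The equilibrium may then be nonunique and may jump, so the implicit objective required by existing zeroth-order methods is unavailable. We prove that metric regularity of the constraint suffices to restore it. If the leader's decision is written as $x=w+B^Tz$, where $B$ approximates the Jacobian of the lower-level map in $x$, then the equilibrium is a locally unique Lipschitz function of $w$. This holds over every closed convex set and without differentiability in $z$. The resulting distributed method needs no constraint qualification: it either finds a $(\delta,\epsilon)$-stationary point of the unregularized MPEC or visits an approximate Fritz John point. For generic smooth or semialgebraic data with bounded level sets, only the first outcome is needed. The upper-level sample complexity is $\mathcal O(n\delta^{-1}\epsilon^{-3})$, which is optimal even without an equilibrium constraint.

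## I. INTRODUCTION

Suppose that $m$ agents in a network cooperate to solve

$$
\begin{aligned}
\text{minimize}_{x,z}\quad & h(x,z)\triangleq \tfrac1m\textstyle\sum_{i=1}^m \mathbb E[\tilde h_i(x,z,\xi_i)]\\
\text{subject to}\quad & z\in \mathrm{SOL}(\mathcal Z,F(x,\bullet)).
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, the set $\mathcal Z\subseteq\mathbb R^p$ is closed and convex, and $F(x,z)=\mathbb E[\tilde F(x,z,\zeta)]$. The constraint is a variational inequality (VI): $z\in\mathcal Z$ and $F(x,z)^T(z'-z)\ge0$ for all $z'\in\mathcal Z$. Agent $i$ can evaluate samples of $\tilde h_i$ and $\tilde F$ and project onto $\mathcal Z$. Sets that depend on $x$ are discussed in Remark 3. Since $z$ is a decision variable, (1) is the optimistic formulation.

When $F(x,\bullet)$ is strongly monotone, implicit programming eliminates $z$ [4], [5]. Cui, Shanbhag, and Yousefian [3] obtained complexity bounds for this approach through randomized smoothing. Ebrahimi, Shanbhag, and Yousefian extended it to networks [1], [2]. For Goldstein radius $\delta$ and gradient norm $\epsilon$, the bounds in [2] are $\mathcal O(n^{3/2}\delta^{-4/3}\epsilon^{-4})$ upper-level iterations and $\mathcal O(n^{7/2}\delta^{-10/3}\epsilon^{-8})$ lower-level samples.

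Without uniqueness, the available approaches regularize the lower level [6], [7], assume a locally Lipschitz implicit objective [8], or penalize a lower-level value function [9]. Hardness results for the implicit objective appear in [10]. On the geometric side, solution graphs are known to have a Lipschitz structure when $\nabla_xF$ has full row rank [11]. Smooth complementarity systems define Lipschitz manifolds under rank conditions on the active constraints [12], and such conditions are generic [13].

**Gap.** The papers [1]–[3] all leave the weakening of strong monotonicity open. Mere monotonicity covers linear programs, matrix games, and path-flow traffic models. In these problems the implicit objective can be discontinuous, and the discontinuity survives small perturbations of the data (Section V). We know of no earlier method that attains the single-level rate in this setting.

**Contributions.**

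**(i)** We prove an implicit function theorem for monotone VIs (Theorem 1). Wherever the constraint is metrically regular in $(x,z)$ jointly, the linear map $(x,z)\mapsto x-B^Tz$ is a bi-Lipschitz chart of the feasible set. The chart does not depend on active sets, its constants are dimension-free, and its inverse is computed by a contraction.

**(ii)** We give a distributed method with a guarantee that assumes no constraint qualification (Theorem 2). Given $\sigma$, it finds a $(\delta,\epsilon)$-stationary point or visits a $\sigma$-approximate Fritz John point. It uses $\mathcal O((n+m)\sigma^{-2}\delta^{-1}\epsilon^{-3})$ upper-level samples and $\tilde{\mathcal O}(n(n+m)\sigma^{-4}\delta^{-3}\epsilon^{-3})$ lower-level samples.

**(iii)** We show that the second outcome is generically excluded (Corollary 1) and that the upper-level bound is optimal (Proposition 1). We also identify the multiplier conditions that hold at limit points (Proposition 2).

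For smooth $F$ and $\mathcal Z=\mathbb R^p$, the existence of the chart reduces to linear algebra and the classical implicit function theorem. The difficulty lies in the nonsmooth case, where the statement is false without monotonicity.

Several ingredients come from earlier work. The chart is related to Minty's parametrization [14] and to output feedback for passive systems [15]. Lemma 5 adapts Kenderov's argument for single-valuedness of monotone maps [16]. The algorithm uses the proximal point method [17], online-to-nonconvex conversion [18] in its zeroth-order form [19], and multilevel bias reduction [20], [21].

**Outline of the paper.** Section II defines regularity and stationarity. Section III states the method and the assumptions. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

**Notation.** We write $q=(x,z)$, $h_i=\mathbb E[\tilde h_i(\bullet,\xi_i)]$, and

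$$
T(q)\triangleq F(q)+N_{\mathcal Z}(z),\qquad \Omega\triangleq\{q: 0\in T(q)\},\qquad P_Bq\triangleq x-B^Tz .
$$

Thus $\Omega$ is the feasible set of (1). The symbol $N$ denotes the limiting normal cone, $\Pi$ the projection, $\mathbb B$ the closed unit ball, and $\mathbb S$ the unit sphere. Matrix norms are spectral unless marked otherwise. We use $\partial$ for the Clarke subdifferential and set $\partial_\delta\varphi(w)\triangleq\operatorname{conv}\bigcup_{\|u\|\le\delta}\partial\varphi(w+u)$. Constants hidden by $\mathcal O$ are absolute, and $\tilde{\mathcal O}$ also hides logarithms.

## II. Preliminaries

Let $\varphi^\eta(w)\triangleq\mathbb E[\varphi(w+\eta u)]$, where $u$ is uniform on $\mathbb B\subset\mathbb R^n$.

**Lemma 1.** Let $\varphi$ be $L$-Lipschitz near $w+\eta\mathbb B$, and let $v$ be uniform on $\mathbb S$.

(i) Near $w$, the function $\varphi^\eta$ is $C^1$ and $L$-Lipschitz. Moreover, $\nabla\varphi^\eta(w)=\frac n\eta\mathbb E[\varphi(w+\eta v)v]$ and $|\varphi^\eta(w)-\varphi(w)|\le L\eta$.

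(ii) $\nabla\varphi^\eta(w)\in\partial_\eta\varphi(w)$.

(iii) $\mathbb E|\varphi(w+\eta v)-\varphi(w-\eta v)|^2\le 8L^2\eta^2/n$.

Part (i) is in [3, Lemma 1], and (ii) is [22, Theorem 3.1]. Part (iii) is immediate for $n=1$. For $n\ge2$ it follows from the Poincaré inequality on $\mathbb S$, whose constant is $1/(n-1)$.

The *median* of $Q$ points in a normed space is the one among them that is the center of the smallest ball containing more than half of the points.

**Lemma 2** ([23])**.** Suppose that $Q$ independent estimates each have root mean square error at most $t/6$. Their median has error at most $t$ with probability at least $1-e^{-Q/8}$.

Indeed, by the inequalities of Markov and Hoeffding, more than half of the estimates have error at most $t/3$ with this probability.

**Definition 1.** Let $\sigma\in(0,1]$. A point $c$ is *$\sigma$-singular* if there are $(q,y)\in\operatorname{gph}T$ and $(a,v)\in N_{\operatorname{gph}T}(q,y)$ such that

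$$
\|q-c\|\le\sigma,\qquad \|y\|\le\sigma,\qquad \|a\|\le\sigma,\qquad \|v\|=1 .
$$

Otherwise $c$ is *$\sigma$-regular*.

For $\sigma=0$, these are the Fritz John conditions of (1) with zero weight on the objective [24]. A $\sigma$-singular point is therefore an approximate Fritz John point. A feasible point is $\sigma$-regular for some $\sigma$ exactly when $T$ is metrically regular there, by the Mordukhovich criterion [25, Theorem 9.43] and the closedness of the graph of $N$.

**Definition 2.** Let $\bar q\in\Omega$, $\bar B=\nabla_xF(\bar q)$, and $\bar w=P_{\bar B}\bar q$. The point $\bar q$ is *$(\delta,\epsilon)$-stationary* if both of the following hold.

- $P_{\bar B}$ maps a relatively open neighborhood of $\bar q$ in $\Omega$ bijectively onto an open set containing $\bar w+\delta\mathbb B$, with a Lipschitz inverse $\chi$.
- $\operatorname{dist}(0,\partial_\delta(h\circ\chi)(\bar w))\le\epsilon$.

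This is Goldstein stationarity of $h$ on the exact feasible set, in coordinates determined by the data. Replacing $\bar B$ by $0$ gives the criterion of [2].

## III. Algorithm outline

The method proceeds in epochs. Epoch $k$ has a center $c_k$ near $\Omega$ and an estimate $B_k$ of $\nabla_xF(c_k)$. The agents substitute $x=w+B_k^Tz$ and take zeroth-order steps in $w$. They then move the center and change coordinates.

Given $\sigma,\epsilon\in(0,1]$, define

$$
\kappa=\frac6\sigma,\qquad \mu=\frac{\sigma^2}{80},\qquad r=\frac\mu8,\qquad \rho=\frac{\sigma r}{200}.
$$

Let $0<\delta\le\rho\epsilon/2$, and let $\Delta$ be the gap bound in Assumption 3 below. Set

$$
\eta=\frac\delta4,\quad \alpha=\frac\epsilon{240},\quad \beta=\frac\alpha{\kappa^2},\quad \tau=\alpha\eta,\quad S=\Big\lceil\frac{49\kappa^2}{\alpha^2}\Big\rceil,\quad K=\Big\lceil\frac\Delta{\alpha\eta}\Big\rceil,
$$

$$
Q=\lceil8\ln(40(K+1))\rceil,\quad M=\Big\lceil\log_2\frac{2\kappa^2}{\alpha^2}\Big\rceil,\quad \ell_0=\Big\lceil\log_2\frac{nM}{\kappa^2\eta^2}\Big\rceil,\quad \ell_1=\Big\lceil\log_2\frac{72}{\tau^2}\Big\rceil .
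$$

Direct substitution gives

$$
\kappa\delta\le\beta\le r/2,\qquad 2\beta^2\le\rho/8,\qquad 2\kappa\beta\le1/4,\qquad 2\kappa r\le1. \tag{2}
$$

For a given $w$, Algorithm 2 produces increasingly accurate estimates $\hat q_0(w),\hat q_1(w),\dots$ of the feasible point with coordinate $w$.

To estimate a gradient, agent $i$ independently draws $v$ uniform on $\mathbb S$, samples $\xi,\xi'$, and an integer $j\ge1$ with probability $2^{-j}$. It runs Algorithm 2 at $w\pm\eta v$ up to level $\ell_0$. If $j\le M$, it continues the run at $w+\eta v$ up to level $\ell_0+j$. With $\hat q^\pm_\ell=\hat q_\ell(w\pm\eta v)$, its estimate is

$$
g_i(w)=\frac n\eta\Big[\frac{\tilde h_i(\hat q^+_{\ell_0},\xi)-\tilde h_i(\hat q^-_{\ell_0},\xi)}2+\mathbf 1_{j\le M}\,2^j\big(\tilde h_i(\hat q^+_{\ell_0+j},\xi')-\tilde h_i(\hat q^+_{\ell_0+j-1},\xi')\big)\Big]v. \tag{3}
$$

---

**Algorithm 1** Distributed zeroth-order method in feedback coordinates

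**Input:** $c_0\in\mathbb R^n\times\mathcal Z$. For $k=0,\dots,K$:

1. Write $c_k=(x,z)$ and $s=\beta/24$. Agent 1 forms $Q$ independent averages, each of $\lceil n^2/s^4\rceil$ independent copies of
$$\tfrac n{2s}\big(\tilde F(x+sv,z,\zeta)-\tilde F(x-sv,z,\zeta')\big)v^T,\qquad v\text{ uniform on }\mathbb S.$$
It takes their median $\hat B$, sets $B_k=\hat B/\max\{1,\|\hat B\|\}$, and broadcasts $(c_k,B_k)$.
2. Set $w_0=P_{B_k}c_k$ and $d_1=0$. If $k=0$, set $w_S=w_0$ and skip step 3.
3. For $t=1,\dots,S$:
   - Agent 1 broadcasts $\vartheta_t$, uniform on $[0,1]$. Set $\tilde w_t=w_{t-1}+\vartheta_td_t$ and $w_t=w_{t-1}+d_t$.
   - Each agent averages $\lceil n/m\rceil$ independent copies of $g_i(\tilde w_t)$. Let $G_t$ be the network average of the results.
   - Set $d_{t+1}=\Pi_{(\eta/S)\mathbb B}[d_t-\gamma G_t]$, where $\gamma=\eta/(7\kappa S^{3/2})$.
4. Agent 1 sets $c_{k+1}$ to the median of $Q$ independent copies of $\hat q_{\ell_1}(w_S)$.

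**Output:** $c_R$, with $R$ uniform on $\{1,\dots,K\}$.

---

**Algorithm 2** Proximal stochastic approximation for the lower-level VI

**Input:** the current center $c=(x_c,z_c)$, the current matrix $B$, and $w$.

Let $q_w(z)\triangleq(w+B^Tz,z)$, $u_0=z_c$, and $\hat q_0(w)=q_w(u_0)$. For $\ell=1,2,\dots$:

1. Set $z_0=u_{\ell-1}$ and $N_\ell=\lceil32\cdot2^\ell/\mu^2\rceil$.
2. For $t=0,\dots,N_\ell-1$, with $\gamma_t=2/(\mu(t+2))$, set
$$z_{t+1}=\Pi_{z_c+(r/8)\mathbb B}\,\Pi_{\mathcal Z}\big[z_t-\gamma_t\big(\tilde F(q_w(z_t),\zeta_t)+\mu(z_t-u_{\ell-1})\big)\big].$$
3. Set $u_\ell=z_{N_\ell}$ and $\hat q_\ell(w)=q_w(u_\ell)$.

---

The proximal weight $\mu$ does not decrease with the target accuracy. The analysis uses the following assumptions.

**Assumption 1.** The network is connected and undirected, with diameter $D$. In one round, each agent may send a message to each neighbor. Averages are computed exactly along a breadth-first spanning tree in $\mathcal O(D)$ rounds. All samples are drawn independently.

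**Assumption 2.** The set $\mathcal Z$ is nonempty, closed, and convex. The map $F$ is continuous on $\mathbb R^n\times\mathcal Z$, differentiable in $x$, and monotone in $z$.

**Assumption 3.** We have $h_*\triangleq\inf_\Omega h>-\infty$ and $\Delta\ge\sigma^2$. There is $q_0\in\Omega$ with $\|c_0-q_0\|\le\rho$ and $h(q_0)\le h_*+\Delta$.

Let $\Omega_\Delta\triangleq\{q\in\Omega:h(q)\le h_*+250\Delta\}$.

**Assumption 4.** On $\{q\in\mathbb R^n\times\mathcal Z:\operatorname{dist}(q,\Omega_\Delta)<2\}$, the following hold.

- $F$ and $\nabla_xF$ are $1$-Lipschitz, and $\mathbb E\|\tilde F(q,\zeta)-F(q)\|^2\le1$.
- $\tilde h_i(\bullet,\xi)$ is $L_i(\xi)$-Lipschitz, with $\mathbb E[L_i(\xi)^2]\le1$.

**Remark 1.** The unit constants are a normalization. Dividing $\tilde F$ by a constant preserves $\Omega$, and dividing the objective by a constant rescales $\epsilon$ and $\Delta$. Unlike [1], we require smoothness of $F$ in $x$. We make no continuity assumption on the solution map or the implicit objective.

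**Remark 2.** The accuracy required of $c_0$ does not depend on $\delta$ or $\epsilon$. Suppose that the VI at some $x^0$ has a solution within $R_0$ of $z^0\in\mathcal Z$. Let $z^t$ solve the strongly monotone VI with map $F(x^0,z)+t(z-z^0)$, where $t=\sigma\rho/(2R_0)$. Monotonicity gives $\|z^t-z^0\|\le R_0$, so $\operatorname{dist}(0,T(x^0,z^t))\le\sigma\rho/2$. By Lemma 3 below, any point within $\rho/2$ of $(x^0,z^t)$ is either $\sigma$-singular or within $\rho$ of $\Omega$.

**Remark 3.** Let $\mathcal Z(x)=\{z:g(x,z)\le0\}$, where $g$ is smooth, convex in $z$, and satisfies Slater's condition. The KKT system is a monotone VI in $(z,\lambda)$ over the fixed set $\{\lambda\ge0\}$, with map $(F+\nabla_zg^T\lambda,-g)$. Our results apply to this formulation, with regularity and stationarity understood in the variables $(x,z,\lambda)$.

## IV. Convergence theory

Assumptions 1–4 are in force. We call $(c,B)$ *admissible* if $c\in\mathbb R^n\times\mathcal Z$ is $\sigma$-regular and

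$$
\operatorname{dist}(c,\Omega_\Delta)\le\rho,\qquad \|B\|\le1,\qquad \|B-\nabla_xF(c)\|\le r .
$$

Through Lemma 9, we fix such a pair and write $P=P_B$. Note that $\|P\|\le\sqrt2$ and $\|q\|\le\|Pq\|+\sqrt2\|z\|$. We also use the fact that $d^2\le ad+b^2$, with $a,b,d\ge0$, implies $d\le a+b$.

The first lemma is the standard passage from multipliers to openness.

**Lemma 3.** Let $y\in T(q)$, $\|q-c\|\le\sigma/2$, and $\|y\|\le\sigma/2$. If $\|y''-y\|=\sigma s$ with $s\le\sigma/4$, then $y''\in T(q'')$ for some $q''$ with $\|q''-q\|\le s$.

*Proof.* Let $(q',y')$ minimize $\|y'-y''\|+\sigma\|q'-q\|$ over the closed set $\operatorname{gph}T$. The minimum is at most $\sigma s$. Hence $\|q'-q\|\le s$, $\|q'-c\|\le\sigma$, and $\|y'\|\le\|y\|+2\sigma s\le\sigma$. If $y'\ne y''$, the optimality condition [25, Theorem 8.15] gives a normal $(a,v)$ at $(q',y')$ with $\|a\|\le\sigma$ and $\|v\|=1$. This contradicts the regularity of $c$. ∎

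The next lemma shows that monotonicity is almost preserved between points with the same coordinate $Pq$.

**Lemma 4.** Let $\mathcal Z'\subseteq\mathcal Z$ be closed and convex, and let $q,q'$ be within $2r$ of $c$. Suppose that $y\in F(q)+N_{\mathcal Z'}(z)$ and $y'\in F(q')+N_{\mathcal Z'}(z')$. With $\omega=\|P(q'-q)\|$ and $d=\|z'-z\|$,

$$
\langle y'-y,z'-z\rangle\ge-\omega^2/4-4r(\omega+d)d .
$$

*Proof.* By monotonicity of $F(x,\bullet)+N_{\mathcal Z'}$, the left side is at least $\langle F(x',z')-F(x,z'),z'-z\rangle$. The segment from $(x,z')$ to $(x',z')$ lies within $3r$ of $c$, so $\|\nabla_xF-B\|\le4r$ along it. The left side is therefore at least

$$
\langle x'-x,B^T(z'-z)\rangle-4r\|x'-x\|d .
$$

Now use $\langle a,b\rangle\ge-\|a-b\|^2/4$ and $\|x'-x\|\le\omega+d$. ∎

Lemma 3 is a surjectivity statement. The central step converts it into injectivity.

**Lemma 5.** Let $q,q'$ be within $r$ of $c$, and let $y\in T(q)$ and $y'\in T(q')$, with $\|y\|\le\sigma/2$. Then

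$$
\|z'-z\|\le\frac3\sigma\|P(q'-q)\|+\frac{20}{\sigma^2}\|y'-y\|. \tag{4}
$$

*Proof.* Define $\omega$ and $d$ as in Lemma 4, and assume $d>0$. Put

$$
e=(z'-z)/d,\qquad s=\sigma d/4,\qquad y''=y+\sigma se .
$$

Since $d\le2r$, Lemma 3 gives $q''$ with $y''\in T(q'')$ and $\|q''-q\|\le s$. In particular, $\|q''-c\|\le2r$. We have

$$
\langle e,z'-z''\rangle\ge\tfrac34d,\qquad \|z'-z''\|\le\tfrac54d,\qquad \|P(q'-q'')\|\le\omega+\sqrt2s .
$$

The first two bounds imply

$$
\langle y'-y'',z'-z''\rangle\le\tfrac54\|y'-y\|d-\tfrac3{16}\sigma^2d^2 .
$$

Applying Lemma 4 to $q''$ and $q'$, we obtain

$$
\begin{aligned}
\tfrac3{16}\sigma^2d^2-\tfrac54\|y'-y\|d
&\le\tfrac14(\omega+\sqrt2s)^2+5rd\big(\omega+\tfrac74d\big)\\
&\le\big(\tfrac12+3r\big)\omega^2+\big(\tfrac{\sigma^2}{16}+12r\big)d^2\\
&\le\tfrac9{16}\omega^2+\tfrac2{16}\sigma^2d^2 .
\end{aligned}
$$

Thus $\sigma^2d^2\le20\|y'-y\|d+9\omega^2$, which gives (4). ∎

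Let $W=Pc+\rho\mathbb B$ and $\mathcal Z_0=\mathcal Z\cap(z_c+\frac r8\mathbb B)$.

**Theorem 1 (Implicit function theorem).** Let $(c,B)$ be admissible.

(i) For each $w\in W$, exactly one point $\chi(w)\in\Omega\cap(c+r\mathbb B)$ satisfies $P\chi(w)=w$. It lies within $r/2$ of $c$. The map $\chi$ is $\kappa$-Lipschitz, and $\chi(\operatorname{int}W)$ is relatively open in $\Omega$.

(ii) For $w\in W$ and $u\in\mathcal Z_0$, the map $H_u(z)=F(q_w(z))+\mu(z-u)$ is $\frac\mu2$-strongly monotone and $2$-Lipschitz on $\mathcal Z_0$. The inclusion $0\in H_u(z)+N_{\mathcal Z}(z)$ has a unique solution $J(u)$ in $\mathcal Z_0$. The map $J$ is $\frac14$-Lipschitz, and its fixed point $z(w)$ satisfies $\chi(w)=q_w(z(w))$.

*Proof.* Let $\mathcal Z_1=\mathcal Z\cap(z_c+\frac r2\mathbb B)$. For $z\in\mathcal Z_1$,

$$
\|q_w(z)-c\|\le\rho+\sqrt2\|z-z_c\|\le r. \tag{5}
$$

Lemma 4, with $\omega=0$ and zero normal vectors, shows that $H_u$ is strongly monotone on $\mathcal Z_1$ with modulus $\mu-4r=\mu/2$. Its Lipschitz constant is at most $\sqrt2+\mu\le2$. Define $z=J(u)$ as the unique solution of $\mathrm{VI}(\mathcal Z_1,H_u)$.

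*The ball constraint is inactive.* Choose $q^\circ\in\Omega$ within $\rho$ of $c$. Put $d=\|z-z^\circ\|$ and $\omega=\|w-Pq^\circ\|\le\frac52\rho$. Apply Lemma 4 on $\mathcal Z_1$ to $(q^\circ,0)$ and $(q_w(z),\mu(u-z))$. This gives

$$
\mu\|u-z^\circ\|d-\mu d^2\ge-\omega^2/4-\tfrac\mu2(\omega+d)d .
$$

Hence $d^2\le(2\|u-z^\circ\|+\omega)d+40\omega^2/\sigma^2$, and so $d\le2\|u-z^\circ\|+8\omega/\sigma$. It follows that

$$
\|z-z_c\|\le r/4+3\rho+r/10<r/2 .
$$

Therefore $N_{\mathcal Z_1}(z)=N_{\mathcal Z}(z)$ and $\mu(u-z)\in T(q_w(z))$.

*The map $J$ preserves $\mathcal Z_0$.* Lemma 5 now applies to the same two points and gives $d\le3\omega/\sigma+\frac14\|u-z\|$. Thus

$$
\|z-z_c\|\le8.5\rho/\sigma+\tfrac14\big(r/8+\|z-z_c\|\big).
$$

Since $\rho/\sigma=r/200$, we obtain $\|z-z_c\|\le r/8$.

*The map $J$ is a contraction.* Let $z'=J(u')$, $y=\mu(u-z)$, and $y'=\mu(u'-z')$. Lemmas 5 and 4, with $\omega=0$, give

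$$
\|y'-y\|\ge4\mu\|z'-z\|,\qquad \langle y'-y,z'-z\rangle\ge-\tfrac\mu2\|z'-z\|^2 .
$$

Consequently,

$$
\mu^2\|u'-u\|^2=\|(y'-y)+\mu(z'-z)\|^2\ge16\mu^2\|z'-z\|^2 .
$$

Banach's theorem gives a fixed point $z(w)\in\mathcal Z_0$. Then $q_w(z(w))\in\Omega$, and the first inequality in (5) places this point within $r/2$ of $c$. For any $q,q'\in\Omega\cap(c+r\mathbb B)$, (4) gives

$$
\|q'-q\|\le(1+3\sqrt2/\sigma)\|P(q'-q)\|\le\kappa\|P(q'-q)\| .
$$

This proves uniqueness and Lipschitz continuity. Finally, $\chi(\operatorname{int}W)=\{q\in\Omega:\|q-c\|<r,\ Pq\in\operatorname{int}W\}$, which is relatively open. ∎

**Remark 4.** Regularity is necessary for a stable chart. If the system $Pq=w$, $y\in T(q)$ has a locally unique solution that is Lipschitz in $(w,y)$, then $T$ is metrically regular. Both powers of $\sigma$ in (4) are attained by $F(x,z)=2\sigma x$ with $\mathcal Z=\mathbb R^n$.

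From now on, write $\varphi_i=h_i\circ\chi$ and $\varphi=h\circ\chi$. These functions are $\kappa$-Lipschitz on $W$.

**Lemma 6.** For $w\in W$, Algorithm 2 satisfies $\mathbb E\|\hat q_\ell(w)-\chi(w)\|^2\le2\cdot2^{-\ell}$. Reaching level $\ell$ takes $\mathcal O(2^\ell\sigma^{-4})$ samples and projections. Every output lies within $r/2$ of $c$ and satisfies $P\hat q_\ell(w)=w$.

*Proof.* Since $z_c\in\mathcal Z$, projection onto the ball maps $\mathcal Z$ into $\mathcal Z_0$. All iterates therefore lie in $\mathcal Z_0$, and the last claim follows from (5).

Condition on $u=u_{\ell-1}$ and let $z^*=J(u)$. The composition of the two projections is nonexpansive and maps $z^*-\gamma_tH_u(z^*)$ to $z^*$. Hence $a_t=\mathbb E\|z_t-z^*\|^2\le1/4$ satisfies

$$
a_{t+1}\le(1-\mu\gamma_t+4\gamma_t^2)a_t+\gamma_t^2\le\frac t{t+2}a_t+\frac8{\mu^2(t+2)^2}.
$$

By induction, $a_t\le8/(\mu^2(t+1))$, so $a_{N_\ell}\le2^{-\ell}/4$.

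Let $e_\ell=(\mathbb E\|u_\ell-z(w)\|^2)^{1/2}$. Theorem 1(ii) gives $e_\ell\le e_{\ell-1}/4+2^{-\ell/2}/2$. Since $e_0\le1$, induction yields $e_\ell\le2^{-\ell/2}$. The error bound follows because $q_w$ is $\sqrt2$-Lipschitz. The cost is $N_1+\dots+N_\ell$. ∎

**Lemma 7.** If $\|w-Pc\|\le\eta$, the estimator (3) satisfies

$$
\|\mathbb E[g_i(w)]-\nabla\varphi_i^\eta(w)\|\le\alpha,\qquad \mathbb E\|g_i(w)\|^2\le40n\kappa^2 .
$$

It uses $\mathcal O(nM^2\sigma^{-2}\delta^{-2})$ lower-level samples in expectation.

*Proof.* By the symmetry $v\mapsto-v$, the first term of (3) has mean $\frac n\eta\mathbb E[h_i(\hat q^+_{\ell_0})v]$. The second term telescopes when averaged over $j$. Thus

$$
\mathbb E[g_i(w)]=\tfrac n\eta\mathbb E[h_i(\hat q^+_{\ell_0+M})v].
$$

For a unit vector $a$, we have $\mathbb E\langle a,v\rangle^2=1/n$. By Lemmas 1(i) and 6 and the Cauchy–Schwarz inequality, the bias is at most $\eta^{-1}(2n2^{-\ell_0-M})^{1/2}\le\alpha$.

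For the second moment, split $g_i$ into three parts. The central difference at the exact points $\chi(w\pm\eta v)$ has second moment at most $2n\kappa^2$, by Lemma 1(iii). The error from using $\hat q^\pm_{\ell_0}$ has second moment at most $2(n/\eta)^22^{-\ell_0}\le2n\kappa^2$. The last term of (3) has second moment at most

$$
\frac{n^2}{\eta^2}\sum_{j=1}^M2^j\cdot2(1+\sqrt2)^22^{-\ell_0-j}\le12n\kappa^2 .
$$

Minkowski's inequality and $(2\sqrt2+\sqrt{12})^2\le40$ give the bound. By Lemma 6, the expected cost is $\mathcal O(M2^{\ell_0}\sigma^{-4})$. ∎

The coordinates change between epochs. We therefore compare each chart with the one in Definition 2.

**Lemma 8 (Change of chart).** Suppose $\|B-\nabla_xF(c)\|\le\beta$. Let $\bar q\in\Omega$ satisfy $\|\bar q-c\|\le\beta$ and $\|P(\bar q-c)\|\le\eta$. Put $\bar B=\nabla_xF(\bar q)$ and $\bar w=P_{\bar B}\bar q$. Then $(c,\bar B)$ is admissible. Let $\bar\chi$ be the map given by Theorem 1 for this pair, let $\bar\varphi=h\circ\bar\chi$, and define

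$$
\Phi(\bar q)\triangleq\bar\varphi^\eta(\bar w),\qquad \Gamma(\bar q)\triangleq\operatorname{dist}(0,\partial_\delta\bar\varphi(\bar w)).
$$

(i) $\Phi(\bar q)$ does not depend on $(c,B)$. It satisfies $\Phi(\bar q)\ge h_*$ and $|\Phi(\bar q)-h(\bar q)|\le r$. If $\Gamma(\bar q)\le\epsilon$, then $\bar q$ is $(\delta,\epsilon)$-stationary.

(ii) $|\varphi^\eta(P\bar q)-\Phi(\bar q)|\le2\alpha\eta$.

(iii) $\Gamma(\bar q)\le\operatorname{dist}(0,\partial_{3\eta}\varphi(P\bar q))+2\alpha$.

*Proof.* Assumption 4 gives admissibility and $\|B-\bar B\|\le2\beta$. By (2), $\|\bar w-P_{\bar B}c\|\le\eta+2\beta^2\le\rho/4$. Hence $\bar w+\delta\mathbb B$ lies in the interior of the domain of $\bar\chi$.

For $\|u\|\le\delta$, the point $\bar\chi(\bar w+u)$ is the only $q\in\Omega$ with $\|q-\bar q\|\le r/2$ and $P_{\bar B}(q-\bar q)=u$. This description does not involve $(c,B)$. Together with Lemma 1(i) and Theorem 1(i), it proves (i).

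Let $w=P\bar q$, so that $\chi(w)=\bar q$, and define

$$
\psi(u)=P_{\bar B}(\chi(w+u)-\bar q)=u+(P_{\bar B}-P)(\chi(w+u)-\bar q).
$$

Then $\psi(0)=0$, and $\psi-\mathrm{id}$ is Lipschitz with constant $2\kappa\beta\le1/4$. On a neighborhood of $3\eta\mathbb B$ we have $\|\psi(u)\|\le\delta$, and uniqueness in Theorem 1 gives

$$
\varphi(w+u)=\bar\varphi(\bar w+\psi(u)).
$$

Since $2\kappa^2\beta=2\alpha$, it follows that $|\varphi(w+u)-\bar\varphi(\bar w+u)|\le2\alpha\|u\|$. Averaging over $\eta\mathbb B$ proves (ii).

The chain rule [26, Theorem 2.6.6] gives $\partial\varphi(w+u)\subseteq\partial\bar\varphi(\bar w+\psi(u))+2\alpha\mathbb B$. Taking convex hulls over $u\in3\eta\mathbb B$ proves (iii). ∎

**Lemma 9 (Descent in one epoch).** Run step 3 of Algorithm 1 with an admissible pair, and let $\bar g=\frac1S\sum_t\nabla\varphi^\eta(\tilde w_t)$. Then

$$
\mathbb E[\varphi^\eta(w_S)]\le\varphi^\eta(w_0)-\eta\,\mathbb E\|\bar g\|+4\alpha\eta .
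$$

*Proof.* We follow [18] and account for the bias. Let $\theta=\eta/S$ and $\nabla_t=\nabla\varphi^\eta(\tilde w_t)$. Every $\tilde w_t$ is within $\eta$ of $w_0$. Conditionally on the past and on $\vartheta_t$, Lemma 7 shows that $G_t$ has bias at most $\alpha$. It averages at least $n$ independent estimators, so its second moment is at most $(\kappa+\alpha)^2+40\kappa^2\le49\kappa^2$.

Integration along each step gives

$$
\mathbb E[\varphi^\eta(w_S)]-\varphi^\eta(w_0)=\mathbb E\sum_t\langle\nabla_t,d_t\rangle\le\mathbb E\sum_t\langle G_t,d_t\rangle+\alpha\eta .
$$

Nonexpansiveness of the projection yields, for every $\|u\|\le\theta$,

$$
\sum_t\langle G_t,d_t-u\rangle\le\frac{\theta^2}{2\gamma}+\frac\gamma2\sum_t\|G_t\|^2 .
$$

The right side has expectation at most $7\kappa\eta/\sqrt S\le\alpha\eta$. Choosing $u$ of length $\theta$ opposite to $\sum_tG_t$, we get

$$
\mathbb E\sum_t\langle G_t,d_t\rangle\le-\theta\,\mathbb E\Big\|\sum_tG_t\Big\|+\alpha\eta .
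$$

Finally, orthogonality of martingale differences gives $\mathbb E\|\sum_t(G_t-\nabla_t)\|\le S\alpha+7\kappa\sqrt S\le2S\alpha$. Combining these bounds proves the lemma. ∎

We now state the main result.

**Theorem 2.** Let Assumptions 1–4 hold, let $\sigma,\epsilon\in(0,1]$, and let $0<\delta\le\rho\epsilon/2$. With probability at least $3/4$, Algorithm 1 achieves at least one of the following outcomes.

**(A)** The output $c_R$ is within $\delta\epsilon$ of a feasible, $(\delta,\epsilon)$-stationary point of (1).

**(B)** One of $c_0,\dots,c_K$ is $\sigma$-singular and lies within $\rho$ of $\Omega_\Delta$.

The costs are as follows.

| Resource | Bound |
|---|---|
| Upper-level evaluations per agent | $\mathcal O(\lceil n/m\rceil\,\Delta\,\sigma^{-2}\delta^{-1}\epsilon^{-3})$ |
| Communication rounds | $\mathcal O(D\,\Delta\,\sigma^{-2}\delta^{-1}\epsilon^{-3})$ |
| Expected lower-level samples and projections, in total | $\tilde{\mathcal O}(n(n+m)\,\Delta\,\sigma^{-4}\delta^{-3}\epsilon^{-3})$ |

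*Proof.* Start from the point $q_0$ in Assumption 3. Call epoch $k$ *good* if all earlier epochs are good and the following hold.

- (a) $c_k$ is $\sigma$-regular.
- (b) $q_k\in\Omega_\Delta$.
- (c) $\|B_k-\nabla_xF(c_k)\|\le\beta$ and, if $k\ge1$, $\|c_k-q_k\|\le\tau$.

In a good epoch the pair $(c_k,B_k)$ is admissible, and we define $q_{k+1}=\chi(w_S)$. Let $\nu$ be the first epoch that is not good, with $\nu=K+1$ if all epochs are good.

*Step 1: estimation errors.* Suppose that $c_k$ is within $\rho$ of $\Omega_\Delta$. The random matrix in step 1 of Algorithm 1 has mean $\mathbb E[\nabla_xF(x+su,z)]$, with $u$ uniform on $\mathbb B$. This mean is within $s$ of $\nabla_xF(c_k)$. The expected squared Frobenius norm of the matrix is at most $n^2(4s^2+2)/(4s^2)\le n^2/s^2$. Each average therefore has root mean square error at most $2s$ in the spectral norm.

By Lemma 2, the median has error at most $12s$, except with probability $e^{-Q/8}$. Since $\|\nabla_xF(c_k)\|\le1$, rescaling at most doubles this error, to $24s=\beta$.

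After a good epoch $k$, Lemmas 6 and 2 likewise give $\|c_{k+1}-q_{k+1}\|\le\tau$, except with probability $e^{-Q/8}$. Hence

$$
\mathbb P[\nu\le K,\text{ and (b) holds but (c) fails at }\nu]\le2(K+1)e^{-Q/8}\le\tfrac1{20}. \tag{6}
$$

*Step 2: drift.* Let $k\ge1$ be good, and let $\mathcal F_k$ be the history up to the choice of $B_k$. The median is one of the outputs of Algorithm 2, so $P_{B_{k-1}}c_k=P_{B_{k-1}}q_k$. Also, $\|B_k-B_{k-1}\|\le2\beta+\|c_k-c_{k-1}\|\le2r$. Therefore

$$
\|w_0-P_{B_k}q_k\|\le2r\tau\le\alpha\eta/\kappa. \tag{7}
$$

Since $\|w_S-w_0\|\le\eta$, we have $\|q_{k+1}-c_k\|\le2\tau+\kappa\eta\le\beta$. Lemma 8 thus applies to both $q_k$ and $q_{k+1}$. Together with (7), it gives

$$
\varphi^\eta(w_0)\le\Phi(q_k)+3\alpha\eta,\qquad \Phi(q_{k+1})\le\varphi^\eta(w_S)+2\alpha\eta .
$$

By Lemma 1(ii) and (7), $\bar g\in\partial_{3\eta}\varphi(P_{B_k}q_k)$. Lemma 8(iii) then gives $\|\bar g\|\ge\Gamma(q_k)-2\alpha$. From Lemma 9, we conclude that

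$$
\mathbb E[\Phi(q_{k+1})\mid\mathcal F_k]\le\Phi(q_k)-\eta\Gamma(q_k)+11\alpha\eta. \tag{8}
$$

*Step 3: summation.* If epoch $0$ is good, then $\|q_1-q_0\|\le r$, so (b) holds at $k=1$. If $\nu>1$, then $\Phi(q_1)-h_*\le\Delta+2r\le2\Delta$. Also, $\alpha\eta K\le2\Delta$.

The event $\{\nu>k\}$ belongs to $\mathcal F_k$. Multiply (8) by its indicator and sum over $k=1,\dots,K$. By Lemma 8(i), the sum telescopes:

$$
\mathbb E\Big[\mathbf 1_{\nu>1}\Big(\Phi(q_\nu)-h_*+\eta\sum_{k=1}^{\nu-1}\Gamma(q_k)\Big)\Big]\le24\Delta .
$$

Both $\Phi(q_\nu)-h_*$ and the sum are nonnegative. If (b) fails at $\nu$, then $\nu>1$ and $\Phi(q_\nu)-h_*\ge240\Delta$. By Markov's inequality, this has probability at most $1/10$. Similarly,

$$
\mathbb P[\nu=K+1,\ \Gamma(q_R)>\epsilon]\le\frac{24\Delta}{\eta K\epsilon}\le\frac{24\alpha}\epsilon=\frac1{10}.
$$

These two events and the event in (6) have total probability at most $1/4$. Outside them, there are two cases. If $\nu=K+1$, then $\Gamma(q_R)\le\epsilon$ and $\|c_R-q_R\|\le\tau\le\delta\epsilon$, which gives (A). Otherwise only (a) fails at $\nu$, which gives (B).

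*Step 4: costs.* There are $SK=\mathcal O(\Delta\sigma^{-2}\delta^{-1}\epsilon^{-3})$ inner steps. Each takes $\mathcal O(D)$ rounds and at most $4\lceil n/m\rceil$ upper-level evaluations per agent. Multiplying the cost in Lemma 7 by $(n+m)SK$ gives the stated lower-level bound.

Steps 1 and 4 of Algorithm 1 add $\mathcal O(Q(n^2\sigma^{-8}\epsilon^{-4}+\sigma^{-4}\delta^{-2}\epsilon^{-2}))$ samples per epoch. Since $\delta\le\sigma^2\epsilon$, their total is within the same bound. The number of samples drawn does not depend on whether the epochs are good. ∎

**Remark 5.** Take $\sigma=\epsilon$ and $\delta=\rho\epsilon/2$. Without any constraint qualification, the method then visits an approximately stationary point or an $\epsilon$-approximate Fritz John point, with probability at least $3/4$. The oracle cost is polynomial in $n$, $m$, $\Delta$, and $1/\epsilon$, and independent of $p$. In case (B), the theorem does not identify which center is singular.

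Outcome (B) is exceptional in the following sense.

**Corollary 1 (Generic problems).** Let $\mathcal Z$ be semialgebraic, for example polyhedral. Let $F$ be semialgebraic or the restriction of a $C^{n+1}$ map. For almost every $b\in\mathbb R^p$, the problem with lower-level map $F-b$ has the following property. If $\Omega_\Delta$ is bounded, there is $\sigma_0>0$ such that (B) is impossible for all $\sigma\le\sigma_0$. Under the hypotheses of Theorem 2, (A) then holds with probability at least $3/4$, with $\sigma$ independent of $\delta$ and $\epsilon$.

*Proof.* Call $b$ critical if $(0,v)\in N_{\operatorname{gph}T}(q,b)$ for some $q$ and some $v\ne0$. We first show that the critical values form a null set.

If $F$ is semialgebraic, then $\operatorname{gph}T$ is closed and semialgebraic. Ioffe's theorem [27, Theorem 1] states that the values at which such a map fails to be metrically regular form a null set.

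Now suppose $F$ is $C^{n+1}$. The set $\operatorname{gph}N_{\mathcal Z}$ is semialgebraic, and it has dimension $p$ by Minty's parametrization. It admits a finite $C^{n+1}$ Whitney stratification, and its limiting normals are orthogonal to the strata [28]. The diffeomorphism $(x,z,\upsilon)\mapsto(x,z,F(x,z)+\upsilon)$ carries $\mathbb R^n\times\operatorname{gph}N_{\mathcal Z}$ onto $\operatorname{gph}T$.

A critical $b$ is therefore a classical critical value of $F(x,z)+\upsilon$ on the product of $\mathbb R^n$ with some stratum. This manifold has dimension at most $n+p$, so Sard's theorem applies.

Fix a noncritical $b$ for which $\Omega_\Delta$ is bounded. Suppose that, along a sequence $\sigma\to0$, some $\sigma$-singular point lies within $\rho$ of $\Omega_\Delta$. A subsequence of the data in Definition 1 converges. Its limit shows that $b$ is critical, a contradiction. ∎

To establish optimality, we use the two-level lower bound of Xia and Yuan [29]. Consider $H$-smooth functions $f=\mathbb E[f_\xi]$ on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$ and $\mathbb E[\operatorname{Lip}(f_\xi)^2]\le L^2$. There is an absolute constant $C$ with the following property. If

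$$
L\ge C\varepsilon,\qquad \Delta H\ge CL^2,\qquad n\ge C(L/\varepsilon)^2\log(2+L^2/\varepsilon^2),
$$

then any randomized algorithm that finds $\|\nabla f\|\le\varepsilon$ with probability $2/3$ needs at least $C^{-1}nL^2\varepsilon^{-4}\min\{\Delta H,L^4/\varepsilon^2\}$ expected evaluations in the worst case.

**Proposition 1 (Optimality).** Let $\sigma\le1/2$. Suppose that, for a sufficiently large absolute constant $C'$,

$$
\sigma\epsilon\le\frac1{C'},\qquad C'\sigma^4\Delta\epsilon^3\le\delta\le\frac{\sigma^2\Delta\epsilon}{C'},\qquad n\ge\frac{C'}{\sigma^2\epsilon^2}\log\frac1{\sigma\epsilon}.
$$

Consider any algorithm that achieves (A) with probability $3/4$ on all instances that satisfy Assumptions 1–4 and have no $\sigma$-singular points. In the worst case, its expected total number of upper-level evaluations is at least a constant multiple of $n\Delta\sigma^{-2}\delta^{-1}\epsilon^{-3}$.

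*Proof.* Take $L=1/(2\sigma)$, $H=\epsilon/\delta$, and $\varepsilon=3\epsilon$. Given $f$, define

$$
\mathcal Z=\mathbb R^n,\qquad \tilde F(x,z,\zeta)=2\sigma x,\qquad \tilde h_i(x,z,\xi)=f_\xi(-2\sigma z),\qquad c_0=0 .
$$

The assumptions hold. Every normal $(a,v)$ to $\operatorname{gph}T$ has $\|a\|=2\sigma\|v\|$, so no point is $\sigma$-singular. In Definition 2 we have $\chi(w)=(0,-w/(2\sigma))$ and $h\circ\chi=f$. An output $(x,z)$ satisfying (A) therefore has $\|\nabla f(-2\sigma z)\|\le\epsilon+2H\delta=3\epsilon$. The quoted bound applies, and its minimum equals $\Delta H$. ∎

For $m\le n$, this matches Theorem 2 in $n$, $\Delta$, $\sigma$, $\delta$, and $\epsilon$ on their common parameter range. We close the analysis by relating Definition 2 to classical multipliers.

**Proposition 2 (Limit points).** Let $\mathcal Z=\mathbb R^p_+$. Let $q^*\in\Omega_\Delta$ be $\sigma$-regular, with $F$ and $h$ of class $C^1$ near $q^*$. Suppose that $q^j\to q^*$, where $q^j$ is $(\delta_j,\epsilon_j)$-stationary and $\delta_j,\epsilon_j\to0$. Then there are $\lambda,\pi\in\mathbb R^p$ such that, at $q^*$,

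$$
\nabla_xh+\nabla_xF^T\lambda=0,\qquad \nabla_zh+\nabla_zF^T\lambda+\pi=0,
$$

$$
\lambda_iF_i=0\ \text{ and }\ \pi_iz^*_i=0\ \text{ for all }i,\qquad \lambda^T\pi\ge0 .
$$

*Proof.* For large $j$, the pair $(q^*,B^j)$ with $B^j=\nabla_xF(q^j)$ is admissible. By uniqueness and connectedness, its map $\chi$ agrees with the inverse in Definition 2 near the relevant $\delta_j$-ball.

Let $\chi$ be differentiable at $w$. At $q=\chi(w)$, define

$$
I=\{i:z_i>0\},\qquad A=\nabla_zF+\nabla_xF\,(B^j)^T,\qquad g=\nabla_zh+B^j\nabla_xh .
$$

For $u$ supported on $I$ and small $t>0$, let $q'=q_w(z+tu)$. Choose $y_I=0$, $y'_I=F_I(q')$, and $y_i=y'_i=-\sigma/(2\sqrt p)$ for $i\notin I$. Then $y\in T(q)$ and $y'\in T(q')$. Dividing (4) by $t$ and letting $t\to0$ gives $\|A_{II}^{-1}\|\le20/\sigma^2$.

For $i\notin I$, the function $z_i(\bullet)$ has a minimum at $w$, so its gradient vanishes there. Also, $F_I\circ\chi=0$ near $w$. Differentiating this identity gives

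$$
\nabla(h\circ\chi)(w)=\nabla_xh+\nabla_xF^T\lambda,\qquad \lambda_I=-A_{II}^{-T}g_I,\quad \lambda_{I^c}=0 .
$$

The vector $\pi=-g-A^T\lambda$ vanishes on $I$, so $\lambda^T\pi=0$. We also have $\lambda_iF_i=\pi_iz_i=0$ for all $i$, and the pairs $(\lambda,\pi)$ are uniformly bounded.

Clarke subgradients are convex combinations of limits of such gradients [26, Theorem 2.5.1]. Apply Carathéodory's theorem and let $j\to\infty$ along a subsequence. We obtain a convex combination $(\lambda,\pi)$ of limiting pairs with $\nabla_xh+\nabla_xF^T\lambda=0$ at $q^*$. The linear relations are preserved, and $\pi=-g-A^T\lambda$ becomes the second equation.

At $q^*$, the matrix $A=\nabla_zF+\nabla_xF\,\nabla_xF^T$ is monotone. Hence $\lambda^T\pi=-\lambda^Tg-\lambda^TA\lambda$ is concave in $\lambda$. It vanishes at each limiting pair, so it is nonnegative at their convex combination. ∎

**Remark 6.** These are the conditions of weak stationarity, together with the sum of the C-stationarity sign conditions. They give C-stationarity when at most one index is biactive, and strong stationarity under strict complementarity.

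## V. Examples

**A toll with a jumping response.** A unit of traffic chooses between a road with toll $x$ and an alternative of cost $1$. Let $z$ be the flow on the tolled road. Then $\mathcal Z=[0,1]$ and $F(x,z)=x-1$, and revenue maximization corresponds to $h=-xz$.

The response is $1$ for $x<1$, the whole interval at $x=1$, and $0$ for $x>1$. The implicit objective is discontinuous at its minimizer, and a small shift of $F$ only moves the jump. Tikhonov regularization with weight $t$ gives a response with Lipschitz constant $1/t$.

Every point is nevertheless $\sigma$-regular for $\sigma<1$. Substituting $x=w+z$ gives $z(w)=\Pi_{[0,1]}(1-w)$ and

$$
h(\chi(w))=\begin{cases}-1-w,&w\le0,\\ -1+w,&0\le w\le1,\\ 0,&w\ge1.\end{cases}
$$

This function is $1$-Lipschitz. Its minimizer $w=0$ gives the exact solution $(x,z)=(1,1)$.

**Problems that are regular everywhere.** By the Mordukhovich criterion, $\|a\|$ in Definition 1 is bounded below by the rate of openness of $T$. If $F$ is $\mu_F$-strongly monotone, varying $z$ shows that this rate is at least $\mu_F$. If $\|\nabla_xF^Tv\|\ge s_0\|v\|$ everywhere, varying $x$ shows that it is at least $s_0$. Outcome (B) is then impossible for $\sigma<\mu_F$ or $\sigma<s_0$, respectively. The second case covers every monotone VI in which the leader prices each coordinate of $z$.

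**The role of monotonicity.** Identify $\mathcal Z=\mathbb R^2$ with $\mathbb C$. For $x\in\mathbb R$, let $F(x,z)=z^2/|z|-x$, with $z^2/|z|=0$ at the origin. This map is Lipschitz and affine in $x$. Doubling the polar angle is open at rate $1$, so the constraint is metrically regular everywhere. However, $\Omega$ consists of four rays meeting at the origin and has no chart there. Monotonicity therefore cannot be dropped from Theorem 1.

## VI. CONCLUSIONS

Implicit zeroth-order methods do not require strong monotonicity. Near every metrically regular point of a monotone equilibrium constraint, a linear change of the leader's variable yields a locally unique, Lipschitz, and computable response. This gives a distributed method for the unregularized optimistic MPEC with optimal upper-level sample complexity, and a Fritz John guarantee when regularity fails. We have not addressed the pessimistic formulation or the optimality of the lower-level and communication bounds. It also remains open whether componentwise C-stationarity can be reached at the same cost.
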